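# The cost of exact CTC decoding depends only on the number of feasible words

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the search for the most likely word of a language in the output of a network trained by Connectionist Temporal Classification (CTC), with all alignments summed. We prove that there is one constant $\kappa\in[0,1]$ such that, for every regular language with $2^{Hn+o(n)}$ words of length at most $n$, the optimal exponent of the running time is $\kappa H$. The lower bound holds for arbitrary languages, and $\kappa$ is also the exponent for general weighted automata. No unproved hypothesis is needed for this. Moreover $\kappa=1$, so that scoring the words one by one is optimal for every regular expression, unless satisfiability of all $\mathrm{ACC}^0$ circuits can be decided exponentially faster than by exhaustive search. The proof shows that, after fixing $o(n)$ characters and discarding some positions of any large vocabulary, a CTC output can rank its words as any given weighted automaton does.

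## 1 Introduction

A CTC network returns a distribution over labels for every position of its input. The probability of a word is the total probability of the label sequences that collapse to it. Decoding means finding the most likely word, usually within a vocabulary or a regular language. Graves et al. noted when they introduced CTC that they knew no general tractable method for this [2].

Strauß, Leifert, Grüning and Labahn [1] replace the sum by its largest term. The automaton of a regular expression then yields a decoder far faster than *string-by-string decoding*, which scores each feasible word separately. They close by observing that such a speed-up appears difficult for the true word probability. This raises the question of which regular expressions admit one. A small automaton, long common prefixes or a large distance between the words might each be expected to help.

We show that none of them changes the exponent. A decoder for any vocabulary of $2^{\nu}$ words of length $n$ can maximize an arbitrary weighted automaton over almost $\nu$ bits. Either every exponentially growing regular language admits an exponential speed-up, by the same power, or no language does.

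The reason is that CTC outputs can express arbitrary rankings, although their conditional independence is commonly regarded as a severe restriction (see e.g. [6]). The proof has two main parts. First, if negative entries are allowed, the rule that merges repeated labels is a register machine able to evaluate any weighted automaton. Second, every large vocabulary contains markers that turn a concatenation of output matrices into a sum. Sums let us remove the negative entries again.

Finding the most probable string is NP-hard for probabilistic automata [3] and Hidden Markov Models [4]. It can be done in time polynomial in the inverse of the optimal probability [5]. The reductions of [3, 4] choose the transition graph freely and work over all strings. Papadimitriou, Schapira and Singer [8] showed, in the context of auctions, that optimizing over any exponentially large set can be hard. They use the Sauer–Shelah lemma, which loses a constant factor in the exponent. Our register machine adapts the commutator technique of Ben-Or and Cleve [7], and our marker argument compresses words by copying, in the manner of Lempel and Ziv [9].

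In contrast to those reductions, ours can choose neither the transition graph nor the vocabulary, and it must preserve the exponent.

Section 2 defines the decoding problem, and Section 3 introduces automata and templates. Section 4 states the main theorems and Section 5 their consequences. The longer proofs are collected in the Appendix.

## 2 Network outputs and decoding

Fix an alphabet $\Sigma$ with $\sigma\ge2$ characters and let $\Sigma'=\Sigma\cup\{\star\}$, where $\star$ is the blank. The map $\mathcal F$ merges consecutive equal labels and then deletes the blanks. For any rational $T\times\Sigma'$ matrix $Y$ put

$$W_Y=\sum_{\pi\in(\Sigma')^T}\Big(\prod_{t=1}^T y_{t,\pi_t}\Big)\,\mathcal F(\pi).$$

This is a polynomial in the noncommuting variables $\Sigma$, and $W_Y(z)$ denotes the coefficient of the word $z$. We call $W_Y$ a *CTC polynomial*, and call it *nonnegative* if $Y\ge0$. CTC polynomials are always represented by their matrices. An *output matrix* has positive entries and row sums 1. In that case $\mathrm P(z|Y)=W_Y(z)$.

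Logarithms have base 2, and the size of an object is its bit length. *Quasi-polynomial* means at most $2^{(\log n)^d}$ for a constant $d$. The constant for a running time may depend on the constant for the input size.

**Definition 1 (decoding exponent).** Let $\mathcal L\subseteq\Sigma^*$ be nonempty and let $\mathcal L_{\le n}$ be its set of words of length at most $n$. *Decoding $\mathcal L$* means: given $n$ and an output matrix $Y$, find $z\in\mathcal L_{\le n}$ that maximizes $\mathrm P(z|Y)$. The *exponent* $e(\mathcal L)$ is the infimum of all $c$ such that, for every quasi-polynomial bound on the input size, some bounded-error randomized algorithm solves this problem in time $O(2^{cn})$. The *entropy* of $\mathcal L$ is

$$H(\mathcal L)=\liminf_{n\to\infty}\tfrac1n\log|\mathcal L_{\le n}|.$$

For regular languages the limit exists, and string-by-string decoding shows $e(\mathcal L)\le H(\mathcal L)$.

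## 3 Weighted automata and templates

**Definition 2 (automaton).** An *automaton* on $\Sigma^m$ consists of rational matrices $M_x(a)$, for $1\le x\le m$ and $a\in\Sigma$, where $M_1(a)$ has one row and $M_m(a)$ has one column. We identify it with the function $f(z)=M_1(z_1)\cdots M_m(z_m)$.

Let $\kappa$ be the exponent of the following problem, defined as above with $\nu$ in place of $n$: given an automaton on $\{0,1\}^\nu$, find a maximizer. Clearly $0\le\kappa\le1$.

We write $(p,q]$ for $\{p+1,\dots,q\}$. For an interval $I$, the word $z_I$ is the corresponding factor of $z$, and $\mathcal V_I=\{z_I:z\in\mathcal V\}$.

**Definition 3 (template, switch).** A *template* is a word $\theta$ over $\Sigma\cup\{?\}$. The set $[\theta]$ consists of all words obtained by filling in the wildcards. A triple $(c,\ell,s)$ with $1\le \ell<s$ is a *switch* of $\theta$ if

1. $\theta_x$ and $\theta_{x+s}$ are characters for all $x\in(c,c+\ell]$, and
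2. for each $0<j<s$ there is an $x\in(c,c+\ell]$ such that $\theta_{x+j}$ is a character outside $\{\theta_x,\theta_{x+s}\}$.

Its *span* is $(c,c+\ell+s]$ and its *core* is $(c+\ell,c+s]$. A *chain* is a sequence of switches in which each span lies in the preceding core.

Thus the sequence of character classes $\{\theta_x,\theta_{x+s}\}$ matches at both ends of the span and nowhere in between.

**Example 4.** The template `aab?b?baa` has the switch $(0,2,7)$. Let $P_1$ and $P_2$ have constant term 1. For a word $aa\,v\,aa$ of this template,

$$(P_1\cdot aa\cdot P_2)(aa\,v\,aa)=P_1(aa\,v)+P_2(v\,aa).$$

## 4 Exact decoding of regular expressions

### 4.1 Rankings

**Theorem 5.** Let $\varepsilon>0$ and let $n$ be sufficiently large. For every $\mathcal V\subseteq\Sigma^n$ with $|\mathcal V|\ge2^{\varepsilon n}$ there are a template $\theta$ of length $n$ with at most $n^{0.95}$ fixed characters and an interval $J$ such that

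$$|(\mathcal V\cap[\theta])_J|\ge2^{-\varepsilon n}|\mathcal V|$$

and the following holds. For every automaton $f$ on $\Sigma^{|J|}$ of quasi-polynomial size there is an output matrix $Y$ such that

1. every word of $[\theta]$ is more likely than every word of length at most $n$ outside $[\theta]$;
2. for $z,z'\in[\theta]$, $f(z_J)>f(z'_J)$ implies $\mathrm P(z|Y)>\mathrm P(z'|Y)$.

The matrix $Y$ is computed in quasi-polynomial time from $f$ and a *key* of $\lfloor n^{0.95}\rfloor$ bits. The key contains $\theta$ and $J$ and does not depend on $f$.

### 4.2 Vocabularies

The key is short enough to be guessed. The next reduction therefore needs no knowledge of the vocabulary.

**Theorem 6.** For every $\varepsilon>0$ there is a randomized quasi-polynomial time algorithm with the following property. Given a sufficiently large $n$ and an automaton $f$ on $\{0,1\}^\nu$ of quasi-polynomial size, it returns an output matrix $Y$ and an efficiently computable map $u:\Sigma^n\to\{0,1\}^\nu$. For every language $\mathcal L$ with $|\mathcal L\cap\Sigma^n|\ge2^{\nu+2\varepsilon n}$, with probability at least $2^{-2\varepsilon n}$, every most likely word $z$ of $\mathcal L_{\le n}$ has length $n$ and $u(z)$ maximizes $f$.

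The decoder is used as a black box, so the theorem also applies after unlimited preprocessing of the vocabulary. It leads to our main result.

**Theorem 7.** Every nonempty language satisfies $e(\mathcal L)\ge\kappa H(\mathcal L)$. Every nonempty regular language satisfies

$$e(\mathcal L)=\kappa\,H(\mathcal L).$$

The Appendix contains the proofs of Theorems 5–7.

**Remark 8.** In particular $e(\{0,1\}^*)=\kappa$. Hidden Markov Models are special weighted automata, so decoding them never has a larger exponent than decoding CTC outputs.

## 5 Consequences for string-by-string decoding

An $\mathrm{ACC}^0$ circuit has constant depth and consists of NOT gates and unbounded fan-in AND, OR and $\mathrm{MOD}_q$ gates, for a constant $q$.

**Corollary 9.** Suppose that $e(\mathcal L)<H(\mathcal L)$ for some language $\mathcal L$. Then there is one $\eta>0$ such that satisfiability with $\nu$ variables can be decided in randomized time $O(2^{(1-\eta)\nu})$ for

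1. CNF formulas of unbounded width with any polynomial number of clauses;
2. $\mathrm{ACC}^0$ circuits of any polynomial size, any constant depth and any modulus.

*Proof.* Theorem 7 gives $\kappa<1$. The number of satisfied clauses is computed by an automaton with two states per clause and position, which proves 1.

For 2 we use [10, Lemma 4.1]: in quasi-polynomial time, such a circuit can be converted into an explicitly given symmetric function of quasi-polynomially many ANDs of inputs. The number $g$ of true ANDs is an automaton of quasi-polynomial size. By taking tensor products, so is $-(g-v)^2$. Maximize it for each value $v$ accepted by the symmetric function. ∎

For every fixed clause width, algorithms running in time $O(2^{\delta\nu})$ for all $\delta>0$ have recently been given [11–13]. The usual exponential time hypotheses are therefore unavailable, and we do not use them. We know of no algorithm as in 1 or 2.

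For the first conclusion, the length bound can be dropped.

**Theorem 10.** Conclusion 1 of Corollary 9 also holds if either of the following algorithms exists. Running times are stated up to factors polynomial in the size of $Y$.

1. For some $\mathcal L$ and $0\le c<H(\mathcal L)$, an algorithm finds a most likely word $z^*$ of the whole language $\mathcal L$ in time $2^{c|z^*|}$.
2. For some $0\le c<1$, an algorithm finds a most likely word $z^*$ of $\Sigma^*$ in time $\mathrm P(z^*|Y)^{-c}$.

Sampling paths and scoring their words meets $z^*$ after $1/\mathrm P(z^*|Y)$ trials on average. Theorem 10 is thus a barrier to improving this exponent by any form of prefix or beam search.

## 6 Conclusion

For the best path, the cost of decoding is governed by the size of the automaton. For the word probability, its exponent is governed by the number of feasible words alone. The question left open in [1] has the same answer for all exponentially growing regular languages.

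We have not determined $\kappa$ unconditionally. Even $\kappa>0$ would imply $\mathrm P\ne\mathrm{NP}$. Our matrices also use quasi-polynomial precision and separate the best words by very small margins. The theorems concern exact decoding in the worst case and make no claim about approximate decoding or the outputs of trained networks.

## Appendix

We use two elementary facts.

**(F1)** A polynomial of degree at most 1 is a CTC polynomial with one row. A product of CTC polynomials is a CTC polynomial: stack the matrices, separated by a row with entry 1 at $\star$ and 0 elsewhere. Both constructions preserve nonnegativity. The constant term of $W_Y$ is $\prod_t y_{t,\star}$.

**(F2)** Suppose the entries of $Y$ are at most $B$ in absolute value and each changes by at most $\eta\le1$. Then $W_Y$ changes by at most $\eta T((\sigma+1)(B+1))^T$ in the $\ell_1$-norm of its coefficients. This follows by telescoping each path product.

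Put $\xi=\sum_{a\in\Sigma}a$. In products of polynomials, a wildcard stands for $\xi$.

### A. Automata as sums of CTC polynomials

**Lemma 11.** Given an automaton $f$ on $\Sigma^m$, $1\le m\le n$, of quasi-polynomial size, one can compute in quasi-polynomial time CTC polynomials whose sum agrees with $f$ on $\Sigma^m$.

*Proof.* We calculate modulo words longer than $m$, with matrices indexed by $\Sigma'$ and matrix units $E_{ij}$. Put $\langle a\rangle=a$ for $a\in\Sigma$ and $\langle\star\rangle=1$. Define $K$ by $K_{ii}=1$ and $K_{ij}=\langle j\rangle$ for $i\ne j$. Let $\operatorname{out}(Z)$ be the sum of row $\star$ of $Z$. If $D_t$ is the diagonal matrix holding row $t$ of $Y$, then

$$\operatorname{out}(KD_1KD_2\cdots KD_T)=W_Y. \tag{1}$$

Hence $\operatorname{out}$ maps every product of copies of $K$ and rational diagonal matrices to a CTC polynomial.

**Step 1: runs.** A *formula* is built from the generators $G_{ij}=\langle j\rangle E_{ij}$, $i\ne j$, by rational linear combinations and brackets $[Z,Z']=ZZ'-Z'Z$. Its *depth* is the nesting depth of its brackets. We claim that

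$$a^k\langle j\rangle E_{ij}\qquad(a\in\Sigma,\ 0\le k\le m,\ i\ne j) \tag{2}$$

has a formula of depth $O(\log n)$ and polynomial size.

Put $A_k=a^{k+1}E_{\star a}$, $B_k=a^kE_{a\star}$ and $C_k=a^k(E_{\star\star}-E_{aa})$. Then $A_0$ and $B_0$ are generators, and

$$C_{k+l+1}=[A_k,B_l],\qquad A_k=\tfrac12[C_k,A_0],\qquad B_k=-\tfrac12[C_k,B_0].$$

Halving the index gives suitable formulas for all $C_k$ with $k\ge1$. Let $\chi_\star=1$, $\chi_a=-1$ and $\chi_i=0$ otherwise. Since $\langle j\rangle$ commutes with $a$ whenever $\chi_j\ne0$,

$$[C_k,G_{ij}]=(\chi_i-\chi_j)\,a^k\langle j\rangle E_{ij}.$$

This gives (2) unless $i,j\notin\{\star,a\}$. In that case use $[G_{i\star},a^k\langle j\rangle E_{\star j}]$.

**Step 2: words.** A *junction* is a tuple $p=(x,q,a,b)$, where $0\le x\le m$, $q$ is a state of the automaton after $x$ characters, and $a\ne b$ are characters. It marks the end of a run of $a$ and the start of a run of $b$. Its three *ports* are $a$, $\star$ and $b$, and $b$ is its *right port*.

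Define a matrix $F$ indexed by junctions. For $p=(x,q,a,b)$ and $p'=(x',q',b,b')$ with $x<x'$ let

$$F_{pp'}=\big(M_{x+1}(b)\cdots M_{x'}(b)\big)_{qq'}\;b^{x'-x}.$$

All other entries are zero. Choose a character $\bar a\ne a$ for every $a$. Call the junctions $(0,q,\bar a,a)$ initial and the junctions $(m,q,a,\bar a)$ final. Every word factors uniquely into maximal runs, so

$$\sum_{z\in\Sigma^m}f(z)\,z=\sum_{r=1}^m\ \sum_{p\text{ initial}}\ \sum_{p'\text{ final}}(F^r)_{pp'}. \tag{3}$$

Every word in $(F^r)_{pp'}$ begins with the right port of $p$. For ports $i$ of $p$ and $j$ of $p'$, obtain $F^{r,ij}_{pp'}$ from $(F^r)_{pp'}$ as follows. Delete the first character if $i$ is the right port of $p$, and append $j$ if $j$ is the right port of $p'$.

We construct formulas for $F^{r,ij}_{pp'}E_{ij}$ whenever $i\ne j$. For $r=1$ this is a multiple of a matrix (2). For $r=r_1+r_2$, choose at each junction $p'$ a port $k=k(p')\notin\{i,j\}$. Then

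$$F^{r,ij}_{pp''}E_{ij}=\sum_{p'}\Big[F^{r_1,ik}_{pp'}E_{ik},\ F^{r_2,kj}_{p'p''}E_{kj}\Big].$$

Indeed, $E_{kj}E_{ik}=0$, and a character appended to the first factor is exactly the one deleted from the second.

Split $r$ evenly at each stage. In (3), use the port $\star$ at initial junctions and the port $a$ at a final junction $(m,q,a,\bar a)$. We obtain a formula $\Lambda$ of depth $O(\log n)$ and quasi-polynomial size with $\operatorname{out}(\Lambda)=\sum_zf(z)z$. When $\Lambda$ is multiplied out, each product of generators contains exactly $m$ factors $G_{ij}$ with $j\ne\star$.

**Step 3: generators.** Write $K=I+K_0+K_1$, where $K_0=\sum_{a\in\Sigma}E_{a\star}$ and the entries of $K_1$ are homogeneous of degree 1. Since $K_0^2=0$, we have $(K-I)^{2m+2}=0$. Therefore $K$ is invertible, and for every integer $k$,

$$K^k=\sum_{j=0}^{2m+1}\binom kj(K-I)^j. \tag{4}$$

Row $\star$ of $K^{-1}$ has the entry $-a(1-a)^{-1}$ at $a\in\Sigma$ and the entry $1+\sum_aa(1-a)^{-1}$ at $\star$, as multiplication by $K$ confirms. Column $\star$ of $K$ consists of ones. Hence every row of

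$$\Pi=KE_{\star\star}K^{-1}$$

equals row $\star$ of $K^{-1}$. So $\Pi_{ij}$ is $\pm\langle j\rangle$ plus terms of higher degree.

Replace each $G_{ij}$ in $\Lambda$ by $\pm\Pi_{ij}E_{ij}$. By the last sentence of Step 2, this changes only terms of degree greater than $m$, which vanish.

Number the labels $0,\dots,\sigma$. Conjugation by $\operatorname{diag}(v^{2^i})_i$ multiplies the entry $(i,j)$ by $v^{2^i-2^j}$. For $i\ne j$ these exponents are distinct and nonzero. By interpolation in $v$, each $\Pi_{ij}E_{ij}$ is a rational combination of $O(1)$ matrices $D\Pi D^{-1}$ with $D$ rational and diagonal. We may thus assume that all leaves of $\Lambda$ have this form.

**Step 4: products.** Let $\tau$ be a commuting variable. For every subformula $Z$ of depth at most $d$ with $w$ leaves, and every rational $\gamma$, we construct a product

$$g(\tau)=I+\tau^{2^d}\gamma Z+O(\tau^{2^d+1})$$

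of $O(2^dw)$ factors. Each factor is $K$, $K^{-1}$ or an invertible diagonal matrix over $\mathbb Q[[\tau]]$.

- For a leaf take $DK(I+\gamma\tau^{2^d}E_{\star\star})K^{-1}D^{-1}$.
- For a linear combination multiply the products of its terms.
- For $\gamma[Z_1,Z_2]$ take $g_1g_2g_1^{-1}g_2^{-1}$, where $g_1$ and $g_2$ belong to $\gamma Z_1$ and $Z_2$ with parameter $d-1$.

The last case works because $g_1g_2g_1^{-1}g_2^{-1}=I+(g_1g_2-g_2g_1)g_1^{-1}g_2^{-1}$.

Apply this to $\Lambda$ with $\gamma=1$. Truncate the diagonal factors after degree $2^d$, and replace every $K^{-1}$ by $K^k$. By (4), the result is a polynomial in $k$ and $\tau$ of quasi-polynomial degree. Its coefficient of $\tau^{2^d}$ at $k=-1$ is $\Lambda$.

Interpolation expresses this coefficient as a rational combination of the values on a grid of nonnegative integers $(k,\tau)$. By (1), $\operatorname{out}$ of each such value is a CTC polynomial, and (F1) absorbs the scalars. All counts and bit lengths are quasi-polynomial. ∎

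**Lemma 12.** In Lemma 11 the CTC polynomials can be made nonnegative if a suitable constant is added to $f$.

*Proof.* Add a number $v$ to every entry of a matrix $Y$. The resulting CTC polynomial depends polynomially on $v$, with degree at most $T$. Interpolate at $T+1$ integers $v>\max|y_{t,i}|$ and normalize the rows. This writes $W_Y$ as a rational combination of polynomials of output matrices.

To handle the negative coefficients, it suffices to write $z\mapsto1-W_Y(z)$, for an output matrix $Y$, as a sum of nonnegative CTC polynomials on $\Sigma^m$. Let $W_{t,a}$ be the polynomial of the first $t-1$ rows of $Y$, with $y_{t-1,a}$ set to zero, and let $W_{1,a}=1$. Then $1-W_Y(z)$ is the coefficient of $z$ in

$$\sum_{k=1}^mW_Y\,\xi^k+\sum_{t,a}y_{t,a}W_{t,a}\Big(1+\sum_{k=0}^{m-1}(\xi-a)\xi^k\Big).$$

The first sum is the probability that $\mathcal F(\pi)$ is a proper prefix of $z$. In every other case with $\mathcal F(\pi)\ne z$, the longest common prefix is followed in $\mathcal F(\pi)$ by some character $a$, whose run starts at a unique row $t$. At that point $z$ either ends or continues with a different character. These cases give the second sum. Now apply (F1). ∎

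### B. Switches

We say that $P$ *represents* $\varphi:[\theta]\to\mathbb Q$ *on $I$ with error $\eta$* if $|P(z_I)-\varphi(z)|\le\eta$ for all $z\in[\theta]$. Multiplying $P$ on either side by powers of $\xi$ gives a representation on any larger interval.

**Lemma 13.** Let nonnegative CTC polynomials $P_1,P_2$ represent $\varphi_1,\varphi_2$ on the core of a switch, with errors $\eta_1,\eta_2$. For every $\eta>0$ there is a nonnegative CTC polynomial representing $\varphi_1+\varphi_2$ on the span with error $\eta_1+\eta_2+\eta$.

*Proof.* Let the switch be $(c,\ell,s)$. The polynomials $\xi^\ell P_1$ and $P_2\xi^\ell$ have constant term zero. In their matrices, replace each zero in column $\star$ by a small positive number. Then lower one of the new entries until both constant terms have the same value $p>0$. By (F2), the resulting polynomials $P_1',P_2'$ can be kept within $\eta/2$ of the original ones.

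Let $\zeta_x$ be the sum of the elements of the set $\{\theta_x,\theta_{x+s}\}$ and put

$$Q=p^{-1}\,P_1'\;\zeta_{c+1}\cdots\zeta_{c+\ell}\;P_2'.$$

Consider the coefficient in $Q$ of the span of a word $z\in[\theta]$. If $P'_1$ supplies $j$ characters, then $\zeta_x$ must supply $z_{x+j}$. Definition 3 leaves only $j=s$ and $j=0$. The coefficient is therefore $P_1'(z_{(c,c+s]})+P_2'(z_{(c+\ell,c+\ell+s]})$. ∎

The next lemma finds a switch in any set of words whose two ends carry information. Put $h=\lceil n^{1/6}\rceil$, $\ell=h^4$ and $\ell'=h^5$.

**Lemma 14.** Fix $\delta>0$ and let $n$ be large. Let $2\ell'<N\le n$ and let $\mathcal W\subseteq\Sigma^N$ be nonempty with

$$|\mathcal W_{(\ell,N]}|\le2^{-\delta\ell}|\mathcal W|,\qquad|\mathcal W_{(0,N-\ell']}|\le2^{-\delta\ell'}|\mathcal W|. \tag{5}$$

Then there is a template $\theta$ with $O(n^{5/6}\log n)$ fixed characters that has a switch $(0,\ell,s)$ with $s\ge N-\ell'$ and satisfies

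$$|\mathcal W\cap[\theta]|\ge2^{-O(n^{5/6}\log^2n)}|\mathcal W|.$$

*Proof.* Let $S=\{N-\ell',\dots,N-\ell\}$. For $z\in\mathcal W$ put

$$\Delta(s,j)=\{x\in(0,\ell]:z_{x+j}\notin\{z_x,z_{x+s}\}\}.$$

Call $z$ *good* if some $s\in S$ has $|\Delta(s,j)|\ge h$ for all $0<j<s$. We show that at least half of the words are good, by compressing one end of each word that is not.

Let $z$ not be good. For each $s\in S$ fix $j=j(s)$ with $0<j<s$ such that $\Delta_s=\Delta(s,j)$ has fewer than $h$ elements. Put $R_s=\{x\in(0,\ell]:z_{x+j}\ne z_{x+s}\}$. For $x\in(0,\ell]$ we then have

$$z_x=z_{x+j}\quad\text{if }x\in R_s\setminus\Delta_s,\qquad z_{x+s}=z_{x+j}\quad\text{if }x\notin R_s. \tag{6}$$

Start with $U=(0,\ell]$. While some $s$ has $|R_s\cap U|>h^2$, record $(s,j,\Delta_s)$ and remove $R_s$ from $U$. This produces at most $\ell/h^2$ records, which take $O(\ell\log n/h)=o(\ell)$ bits. Put $\gamma=\delta/(4\lceil\log\sigma\rceil)$ and distinguish two cases.

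**Case 1: $|U|\le\gamma\ell$.** Store the records, together with the characters at the positions in $U$ and in the recorded sets $\Delta_s$. This takes at most $\delta\ell/4+o(\ell)$ bits.

Given $z_{(\ell,N]}$, we recover $z_\ell,\dots,z_1$ in this order. At position $x$ all later characters are known, so we can test whether $x\in R_s$ for each record. If $x$ lies in no recorded $R_s$, or in a recorded $\Delta_s$, we read the next stored character. Otherwise the first identity in (6) gives $z_x$.

**Case 2: $|U|>\gamma\ell$.** Discard the records and keep $U$. Every $s\in S$ now has $|R_s\cap U|\le h^2$.

Start with $Z=(N-\ell'+\ell,N-\ell]$. While some $s\in S$ has $|(U+s)\cap Z|>|U|/h$, record $(s,j,R_s\cap U)$ and remove $U+s$ from $Z$. There are at most $\ell'h/|U|=O(h^2)$ records. Since $y-x\in S$ for all $y\in Z$ and $x\in U$, at the end

$$|Z|\,|U|=\sum_{s\in S}|(U+s)\cap Z|\le\ell'|U|/h.$$

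Thus $|Z|\le h^4$. All but $O(h^4)$ of the last $\ell'$ positions have the form $x+s$ with $s$ recorded and $x\in U\setminus R_s$. By the second identity in (6), each such position copies a known earlier position.

Store $U$, the records and the remaining characters. These $O(h^4\log n)=o(\ell')$ bits determine the last $\ell'$ characters, from left to right, given $z_{(0,N-\ell']}$.

By the two cases and (5), the number of words that are not good is at most

$$2^{\delta\ell/2}|\mathcal W_{(\ell,N]}|+2^{\delta\ell'/2}|\mathcal W_{(0,N-\ell']}|\le|\mathcal W|/2.$$

Now let $z$ be good with shift $s$. There are fewer than $n$ sets $\Delta(s,j)+j$, each of size at least $h$. Some set of $O((n/h)\log n)$ positions meets all of them, as random sampling and a union bound show. Fix the characters of $z$ at these positions and on $(0,\ell]\cup(s,s+\ell]$. The resulting template has the switch $(0,\ell,s)$.

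Only $2^{O(n^{5/6}\log^2n)}$ pairs of a template and a shift arise in this way. Take the most frequent pair. ∎

### C. Proofs of the theorems

*Proof of Theorem 5.* **The key.** Put $\delta=\varepsilon/3$. For a template $\theta$ and an interval $I$ define

$$\Phi(\theta,I)=\log|(\mathcal V\cap[\theta])_I|-\delta|I|.$$

Start with the all-wildcard template and $I=(0,n]$, so that $\Phi=\log|\mathcal V|-\delta n\ge2\delta n$. Repeat the following $\lceil n^{1/10}\rceil$ times.

1. Replace $I$ by a subinterval that maximizes $\Phi$.
2. Apply Lemma 14 to $\mathcal W=(\mathcal V\cap[\theta])_I$ and add the fixed characters to $\theta$.
3. Replace $I$ by the core of the new switch.

As long as $\Phi\ge\delta n$, we have $|I|\ge\delta n/\log\sigma>2\ell'$. Maximality in step 1 gives (5). The new characters agree with $\theta$ because they come from a word of $\mathcal W$.

Step 1 does not lower $\Phi$, and step 3 discards at most $\ell+\ell'$ positions. A round therefore lowers $\Phi$ by $O(n^{5/6}\log^2n)$. The total loss is $O(n^{14/15}\log^2n)\le\delta n$, so all rounds can be carried out.

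Let $J$ be the last core. Then $\log|(\mathcal V\cap[\theta])_J|\ge\log|\mathcal V|-2\delta n$. The key consists of $\theta$ and the chain of switches, and takes $O(n^{14/15}\log^2n)$ bits.

**The sum.** After multiplication by a positive integer, $f$ has integer values. By Lemma 12, $f+c_0$ agrees on $\Sigma^{|J|}$ with a sum of $R$ nonnegative CTC polynomials, where $c_0$ is a constant and $R$ is quasi-polynomial. Add zero polynomials to make $R$ a power of two.

Combine the summands along a balanced binary tree by Lemma 13, allowing an additional error of $1/(8R)$ at each node. The levels of the tree use the switches number $1+\log R,\dots,2$ of the chain, from the inside out. The chain is long enough, since $\log R$ is polylogarithmic.

At each level the number of rows at most doubles, plus $O(n)$. By (F2), the bit length of the entries is multiplied by at most a polynomial in the number of rows and $\log R$. The final size is thus quasi-polynomial.

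Let $(c,\ell,s)$ be the first switch. Pad the result to the interval $I_0=(c+\ell,c+\ell+s]$. Make its constant term $p$ positive as in Lemma 13, at a further error of $1/8$, and divide by $p$. We obtain a nonnegative CTC polynomial $P$ with constant term 1 and

$$|p\,P(z_{I_0})-f(z_J)-c_0|\le\tfrac14\qquad(z\in[\theta]). \tag{7}$$

**Suppressing the other words.** For small $\eta>0$ put

$$Q=\prod_{x\le c}\theta_x\cdot\prod_{c<x\le c+s}(\theta_x+\eta)\cdot\prod_{c<x\le c+\ell}(\theta_{x+s}+\eta\theta_x)\cdot P\cdot\prod_{x>c+\ell+s}\theta_x, \tag{8}$$

with all products taken in increasing order of $x$. At $\eta=0$, the terms of $Q$ of degree at most $n$ are exactly $\theta_1\cdots\theta_n$. By (F2), we can choose $\eta$ so that the words of length at most $n$ outside $[\theta]$ have total coefficient at most $1/4$.

Let $z\in[\theta]$. By Definition 3, the second product in (8) supplies either $s$ characters or none. Hence

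$$Q(z)=\alpha+\beta P(z_{I_0}),$$

where $\alpha\ge1$ and $\beta>0$ depend only on $\theta$, the switch and $\eta$. Together with (7), this proves both claims for $Q$, with a margin of at least $\min\{3/4,\beta/(2p)\}$.

Finally, replace the zero entries of the matrix by positive numbers small enough to preserve the strict inequalities, and normalize the rows. By (F2), quasi-polynomially many bits suffice. ∎

*Proof of Theorem 6.* Guess the key of Theorem 5 for $\mathcal V=\mathcal L\cap\Sigma^n$ uniformly at random. If the guess does not describe a template with a chain of the required length, return anything.

Cut $J$ into $r\le\lceil n/b\rceil$ blocks of length at most $b$, and put $g=\lfloor b\log\sigma\rfloor+1$. Choose the constant $b$ so large that $r\log(2g)\le\varepsilon n$. For block $i$, choose a random $d_i\in\{0,\dots,g-1\}$ and a uniformly random map $u_i$ from the contents of that block to $\{0,1\}^{d_i}$. Let $u(z)$ be the concatenation of the images, truncated or padded to $\nu$ bits.

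An automaton computes $f(u(z))$ from $z_J$ by remembering a state of $f$ and the current partial block. Return $u$ and the matrix that Theorem 5 gives for this automaton.

Suppose that the key is correct. Then $\mathcal W=(\mathcal V\cap[\theta])_J$ has at least $2^{\nu+\varepsilon n}$ words. The algorithm succeeds if a fixed maximizer $w$ of $f$ equals $u(z)$ for some $z\in\mathcal V\cap[\theta]$.

Consider the prefix tree of $\mathcal W$, with one level per block. For $i=r,\dots,1$, classify the nodes of depth $i-1$ by $\lfloor\log(\text{number of children})\rfloor$. Keep only the words below the class $d_i^*$ that has the most words. Later stages remove whole subtrees and do not change the degrees of surviving deeper nodes. Thus

$$|\mathcal W|\,g^{-r}\le\prod_i2^{d_i^*+1},$$

and so $\sum_id_i^*\ge\nu$. Extend $w$ by zeros and cut it into pieces $w_i$ of lengths $d_i^*$.

With probability $g^{-r}$ we have $d_i=d_i^*$ for all $i$. In that event, descend from the root. At level $i$ the current node has at least $2^{d_i}$ children, and $u_i$ is independent of the earlier maps. Some child is mapped to $w_i$ with probability at least $1-(1-2^{-d_i})^{2^{d_i}}\ge1/2$.

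The overall success probability is at least $2^{-n^{0.95}}(2g)^{-r}\ge2^{-2\varepsilon n}$. ∎

*Proof of Theorem 7.* Write $H=H(\mathcal L)$.

**Lower bound.** We may assume $H>0$ and $e(\mathcal L)<\infty$. Let $c>e(\mathcal L)$ and $0<3\varepsilon<H$. Given an automaton $f$ on $\{0,1\}^\nu$, put $n_1=\lceil\nu/(H-3\varepsilon)\rceil$. For large $\nu$, some $n\le n_1$ satisfies

$$|\mathcal L\cap\Sigma^n|\ge2^{(H-\varepsilon)n_1}\ge2^{\nu+2\varepsilon n},$$

and necessarily $n\ge\nu/\log\sigma$.

For every $n$ between $\nu/\log\sigma$ and $n_1$, run the reduction of Theorem 6 and the decoder $\lceil10\cdot2^{2\varepsilon n}\rceil$ times. Evaluate $f$ on all candidates and keep the best. This finds a maximizer with probability at least $2/3$, in time $2^{(c+2\varepsilon+o(1))n_1}$. Hence $\kappa\le(c+2\varepsilon)/(H-3\varepsilon)$. Let $\varepsilon\to0$ and $c\to e(\mathcal L)$.

**Upper bound.** Let a finite automaton with $q$ states accept $\mathcal L$, and fix $b$ and $\varepsilon$. Enumerate the word length $m\le n$ and the states visited at the boundaries of blocks of length $b$, from the initial state to a final state. The last block may be shorter. There are at most $(n+1)q^{\lceil n/b\rceil}$ choices.

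Each choice describes a product of sets of blocks. These products lie in $\mathcal L_{\le n}$ and cover it. For a nonempty product, index each set of $k$ blocks surjectively by $\lceil\log k\rceil$ bits. For large $n$ this takes at most $\nu=\lceil(H+\varepsilon)n\rceil+\lceil n/b\rceil$ bits, and we pad to exactly $\nu$.

The function $\mathrm P(\cdot|Y)$ on $\Sigma^m$ is an automaton of size polynomial in $n$ and the size of $Y$. Its state records the last character and the row where the run of that character ends. Composing it with the indexing gives an automaton on $\{0,1\}^\nu$. Maximize each of these automata and keep the best word. This shows

$$e(\mathcal L)\le\kappa\,(H+\varepsilon+1/b)+(\log q)/b.$$

Let $b\to\infty$ and $\varepsilon\to0$. ∎

*Proof of Theorem 10.* Suppose first that the function $f$ in Theorem 5 is given as a rational combination of quasi-polynomially many indicator functions of templates. The complement of a template is a disjoint union of at most $\sigma n$ templates, indexed by the first mismatch. So $f$ plus a constant is a nonnegative combination of templates, and Lemmas 11 and 12 are not needed.

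Each template is a product of polynomials of degree at most 1, and Lemma 13 preserves this form. We may therefore substitute $\eta a$ for every character $a$ in the factor $P$ of (8). The result is again a nonnegative CTC polynomial, and $P(z_{I_0})$ is merely multiplied by $\eta^s$. Now all of $Q$ tends to $\theta_1\cdots\theta_n$ as $\eta\to0$. Hence claim 1 of Theorem 5 holds against words of every length, and $[\theta]$ has probability at least $1/2$.

Next take a CNF formula with $k$ clauses. We use the standard isolation polynomial for OR [14]. For each clause $C$ and each rate $2^{-i}$, $0\le i\le\lceil\log2\nu\rceil$, sample $O(\log 2k)$ subsets of its literals at that rate. Let $S_{C,j}$ count the true literals in the $j$th subset, and put

$$f=-\sum_C\prod_j(1-S_{C,j})^2.$$

Then $f\le0$, and $f$ vanishes only at satisfying assignments. Fix a satisfying assignment. For each clause, one of the rates selects exactly one true literal with constant probability. So $f$ vanishes at this assignment with probability at least $1/2$.

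The degree of $f$ is polylogarithmic. Each bit of $u(z)$ depends on one block of constant length, so $f\circ u$ is a combination of quasi-polynomially many templates.

Now run the lower-bound algorithm of Theorem 7 with the modified matrices, and test every candidate against the formula. In case 1, stop each call of the decoder after the time allowed for $|z^*|=n$. In case 2, a correct key gives $\mathrm P(z^*|Y)\ge\sigma^{-n}/2$, so we stop after $2^{cn\log\sigma+o(n)}$ steps. In both cases the exponent of a call is below the entropy of the language. For small $\varepsilon$ the total time is $O(2^{(1-\eta')\nu})$, with $\eta'>0$ independent of the polynomial bounding $k$. ∎
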